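# Last-Iterate Convergence Analysis and Round Minimization for Semi-Federated Learning with Pruning and Over-the-Air Computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semi-federated learning (SemiFL) shortens training in Internet of Things (IoT) networks by pruning local models and aggregating gradients over the air. For non-convex losses, Ren, Ni, Tian and Nie bounded its squared gradient norm on average over all rounds. That bound does not control the model held at a prescribed deadline. We show that, under a time-invariant allocation rule, receiver noise supplies this control. Every sufficiently late iterate $W^S$ has expected squared gradient norm at most $\Psi+O(S^{-1/2})$, where the floor $\Psi$ is smaller than the original one. The pruning rule may be discontinuous, and no convexity, Polyak–Łojasiewicz (PL) or mixing condition is used. We then minimize the number of rounds over constant learning rates. At low signal-to-noise ratio (SNR), with mean square gradient error at most $\varepsilon$, last-iterate accuracy $3\varepsilon$ takes $\Theta(Q^2\varepsilon^{-3})$ rounds in dimension $Q$, with upper and lower bounds matching up to absolute constants. The time average takes only $O(Q\varepsilon^{-2})$ rounds. Finally, we prove that time invariance cannot be dropped, and that an exponential dependence on the SNR is unavoidable in general.

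## I. Introduction

Low-cost IoT sensors collect far more data than they can process. In the SemiFL framework of Ren *et al.* [1], they send their samples to small base stations (SBSs). Each SBS computes a gradient at a pruned copy of the global model, and a macro base station (MBS) receives a noisy superposition of these gradients. The main theorem of [1] bounds the time average of $\mathbb E\|\nabla F(W^t)\|^2$ by a vanishing term plus a floor. The floor comes from pruning, data heterogeneity, sampling, aggregation distortion and receiver noise.

Non-convex guarantees of this type have been developed in several directions. Lin *et al.* [2] analyzed gradients evaluated at pruned models, and Hu *et al.* [3] treated personalized pruning with local steps. For over-the-air aggregation, Abrar and Michelusi [4] derived a bias–variance trade-off. Xiang *et al.* [5] removed the participation bias by changing the protocol. These analyses sum a descent inequality, so they control an average over rounds, or equivalently a randomly selected iterate.

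The last iterate has been studied under other conditions. Cao *et al.* [6] bounded the final optimality gap of over-the-air learning under a PL inequality. Bertsekas and Tsitsiklis [7] and Mukherjee and Liu [8] proved asymptotic last-iterate convergence with diminishing steps. Finite-time bounds for Langevin-type methods were given in [9], [10]. They rely on spectral-gap or log-Sobolev constants, which can be exponential in the dimension and the inverse accuracy. Balasubramanian *et al.* [11] avoided such constants by averaging over time. In the negative direction, Drori and Shamir [12] showed that smoothness and bounded variance alone give no dimension-free guarantee for a fixed iterate.

**Table I. Literature comparison**

| | No PL or mixing condition | Pruning | Over-the-air | Finite-time bound | Last iterate |
|---|:-:|:-:|:-:|:-:|:-:|
| [1] | ✓ | ✓ | ✓ | ✓ | |
| [2], [3] | ✓ | ✓ | | ✓ | |
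| [4], [5] | ✓ | | ✓ | ✓ | |
| [6] | | | ✓ | ✓ | ✓ |
| [7], [8] | ✓ | | | | ✓ |
| [9], [10] | | | | ✓ | ✓ |
| [11] | ✓ | | | ✓ | |
| **This paper** | ✓ | ✓ | ✓ | ✓ | ✓ |

Table I summarizes the comparison. To our knowledge, no earlier result gives a finite-time last-iterate bound for general non-convex losses under a persistent, discontinuous bias such as that of magnitude pruning.

### A. Motivations and Challenges

A network that trains online uses its current model. A small time average still allows this model to have a large gradient at the deadline. Ruling this out raises three difficulties.

- The pruned update is not a gradient step for any loss. It may jump when a mask changes, and it has no known invariant law.
- The iterates can remain in one basin for an exponentially long time, so the proof cannot wait for them to mix.
- Thermodynamic uncertainty relations bound how fast an expectation can change in a noisy system, and they inspired our approach. However, the discrete-time relation of Proesmans and Van den Broeck [13] concerns the long-time limit. The finite-time relation of Liu, Gong and Ueda [14] needs a positive probability of staying in place, which is zero here.

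### B. Contributions and Organization

1. We extend the main theorem of [1] from the time average to each late iterate, with a smaller floor and the same update rule. The added assumption is that the protocol is time-invariant and its noise does not vanish.
2. To prove this, we establish a finite-time bound on the one-step change of an expectation for Markov chains with Gaussian noise and arbitrary increments of bounded second moment. Its leading term is dimension-free.
3. We determine the optimal number of rounds at low SNR up to absolute constants. The last iterate is polynomially slower than the time average.
4. We show that the guarantee fails after a single change of allocation, and that it can take exponentially long at high SNR.

Section II describes the model. Section III states the convergence bound and the round minimization problem. Section IV gives the lower bounds and solves that problem, and Section V concludes. All proofs are in the appendices.

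## II. System Model

We use the model of [1], with one MBS, $I$ SBSs, local losses $F_i$ and a global loss $F$ on $\mathbb R^Q$. Round $t$ has three stages.

*1) Sample collection:* SBS $i$ receives $K_i^t\ge1$ samples. Let $K^t=\sum_iK_i^t$ and $w_i^t=K_i^t/K^t$.

*2) Distributed training:* SBS $i$ prunes the global model $W^t$ at rate $\rho_i^t$ and obtains $\tilde W_i^t$. It then computes the mean $G_i^t$ of its sample gradients at $\tilde W_i^t$.

*3) Gradient uploading and global aggregation:* Let $\alpha_i^t\ge0$ be the product of the power control factor, the channel magnitude and the receive factor. The distortion constraint of [1] reads

$$\sum_i(\alpha_i^t-w_i^t)^2\le b. \tag{1}$$

It implies $\sum_i\alpha_i^t\le A:=1+\sqrt{bI}$. With learning rate $0<\eta\le1/\beta$, where $\beta$ is the smoothness constant below, the update is

$$W^{t+1}=W^t-\eta\,(G^t+s_tZ^t),\qquad G^t=\sum_i\alpha_i^tG_i^t. \tag{2}$$

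The vector $Z^t$ is standard Gaussian and independent of $G^t$, $s_t$ and the past. The noise level $s_t$ includes the normalization coefficient, so it may depend on the gradients. It satisfies $s_t\le\bar s$, where $\bar s$ is the constant $a'\sigma$ of [1].

We call $\mathcal A^t=(K_i^t,\rho_i^t,\alpha_i^t)_{i\le I}$ the *allocation*. It is either deterministic, or random and independent of the past.

## III. Convergence Analysis and Problem Formulation

### A. Convergence Analysis

**Assumption 1.** $F$ and all $F_i$ have $\beta$-Lipschitz gradients, $\mathbb E\|W^0\|^2<\infty$, and $\Delta:=\mathbb EF(W^0)-\inf F<\infty$.

**Assumption 2.** At every model, each local stochastic gradient has second moment at most $M^2$. Moreover, for all $i$ and $t$,

$$\mathbb E\big[\|W^t-\tilde W_i^t\|^2\mid\mathcal A^t\big]\le\rho_i^tD^2,\qquad \operatorname{Var}F(W^t)\le V^2. \tag{3}$$

**Assumption 3.** Samples are fresh and mutually independent. At every model, a sample gradient of SBS $i$ has mean $\nabla F_i$ and variance at most $\phi^2$.

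**Assumption 4.** $\|\nabla F(W)-\nabla F_i(W)\|\le U$ for all $i$ and $W$.

These are the assumptions of [1], with the gradient bounds read as uniform in the model and the independence of samples made explicit. Condition (3) is weaker than the weight bound $\mathbb E\|W^t\|^2\le D^2$ imposed there. Its first part is the pruning inequality that [1] derives from that bound. Its second part follows with $V=(M+U)D$, because $F$ is $(M+U)$-Lipschitz.

For $0\le\theta\le1$, define

$$\Phi_t(\theta)=\mathbb E\Bigg[\bigg(\sqrt{bI}\,M+\sqrt{\Big(U+\beta D\sum_iw_i^t\sqrt{\rho_i^t}\Big)^2+\frac{\theta\phi^2}{K^t}}\bigg)^2\Bigg],\qquad \Psi_t=\Phi_t(\eta\beta)+\eta\beta Q\bar s^2. \tag{4}$$

The first lemma is the standard descent argument for biased gradients [15], applied to SemiFL.

**Lemma 1.** *Under Assumptions 1–4, $\mathbb E\|G^t-\nabla F(W^t)\|^2\le\Phi_t(1)$ and*

$$\mathbb E\|\nabla F(W^t)\|^2\le\Psi_t+\frac2\eta\big(\mathbb EF(W^t)-\mathbb EF(W^{t+1})\big). \tag{5}$$

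*Consequently,*

$$\frac1{S+1}\sum_{t=0}^S\mathbb E\|\nabla F(W^t)\|^2\le\frac{2\Delta}{\eta(S+1)}+\frac1{S+1}\sum_{t=0}^S\Psi_t. \tag{6}$$

*Proof:* The proof is given in Appendix A. ∎

The main theorem of [1] is (6) with $\eta=1/\beta$ and with $\Psi_t$ replaced by

$$2Q\bar s^2+2bIM^2+6IU^2\sum_i(w_i^t)^2+6I\beta^2D^2\sum_i(w_i^t)^2\rho_i^t+\frac{6I\phi^2}{K^t}.$$

For the same learning rate and allocation,

$$\Psi_t\le Q\bar s^2+2bIM^2+4U^2+4\beta^2D^2\Big(\sum_iw_i^t\sqrt{\rho_i^t}\Big)^2+\frac{2\phi^2}{K^t}.$$

By the Cauchy–Schwarz inequality, no term here exceeds its counterpart. This gain is elementary. Our main result removes the average over $t$, under one more assumption.

**Assumption 5.** The allocations are identically distributed. The same memoryless rules for pruning, sampling and normalization are used in every round, and $s_t\ge s>0$.

The scheme of [1] computes each allocation from the current channels only. Its allocations are therefore identically distributed under static channels or i.i.d. block fading. One has $s=\bar s$ if the normalization coefficient is fixed, or if the MBS tops the noise up to level $\bar s$.

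Under Assumption 5, $(W^t)$ is a time-homogeneous Markov chain, and we drop the index from $\Phi_t$ and $\Psi_t$. Define

$$\kappa^2=\frac{A^2M^2+Q(\bar s^2-s^2)}{s^2},\qquad \mathcal E_S=\Phi(1)+\eta\beta Q\bar s^2+Q(\bar s^2-s^2)+\frac{2\Delta}{\eta S}+\frac{Qs^2\ln S}{S}.$$

When $s=\bar s$, $\kappa^2$ bounds the signal energy of a whole round divided by the noise variance of one coordinate. By *low SNR* we mean $\kappa\le1$.

**Theorem 1.** *Under Assumptions 1–5, the iterate of round $S$ satisfies*

$$\boxed{\ \mathbb E\|\nabla F(W^S)\|^2\le\Psi+\frac{12V}{\eta s}\sqrt{\frac{\Lambda\,\mathcal E_S}{S}}\ } \tag{7}$$

*in each of the following cases.*

*(i) The pruning rule is arbitrary, $S\ge2$ and $S\ge32Qe^{2\kappa^2}\ln^2S$. Here $\Lambda=e^{2\kappa^2}$.*

*(ii) Pruning applies masks drawn independently of the model, sample gradients are $\beta$-Lipschitz in the model, and $s=\bar s$. In addition, $\eta\beta A(\kappa^2+Q)\le1$ and $S\ge\max\{4/(\eta\beta A),1000\}$. Here $\Lambda=43(\kappa^2+Q)$.*

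*Proof:* The proof is given in Appendix B. ∎

The floor in (7) is exactly that of (6), so passing to the last iterate costs only a vanishing term. Case (i) covers magnitude pruning and the learning rate $1/\beta$ of [1]. Its constants are polynomial at low SNR. The MBS can always enforce low SNR by adding noise, and must then reduce $\eta$ to keep $\eta\beta Q\bar s^2$ small. Case (ii) covers fixed and random masks, with polynomial constants at every SNR.

Since $W^0$ may be random, the theorem also applies to the final $S$ rounds of a longer run. Assumption 5 is then needed only in those rounds.

### B. Problem Formulation

For a fixed allocation rule, the expected latency is proportional to the number of rounds. We therefore ask how many rounds make the current model accurate.

Fix $\beta$, $M$, $Q$, $V\ge M^2/\beta$ and $s\ge M$. Let $\mathcal C_\varepsilon$ be the set of instances that satisfy Assumptions 1–5 with these constants and have

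$$s_t\equiv s=\bar s,\qquad \kappa\le1,\qquad \Delta\le V,\qquad \Phi(1)\le\varepsilon.$$

The last condition is a per-round budget on the errors from pruning, heterogeneity, sampling and distortion. It plays the role of the convergence constraint in [1]. The problem is

$$\begin{aligned}S^*(\varepsilon)=\min_{S,\ 0<\eta\le1/\beta}\ &S\\ \text{s.t. }\ &\mathbb E\|\nabla F(W^t)\|^2\le3\varepsilon\ \text{ for all }t\ge S\text{ and all instances in }\mathcal C_\varepsilon.\end{aligned} \tag{8}$$

## IV. Proposed Solution

Theorem 1 provides a feasible point of (8). To show that it has the optimal order, we construct hard instances. They also show which features of Theorem 1 are necessary. Write

$$\mathcal G_S=\max_{S\le t<2S}\mathbb E\|\nabla F(W^t)\|^2.$$

**Theorem 2.** *Let $0<U\le M/2$, $V\ge M^2/\beta$, $Q\ge1$, $0<\eta\le1/\beta$ and $s_t\equiv s=\bar s>0$. Each statement below holds for some instance satisfying Assumptions 1–4 with $F=\frac1I\sum_iF_i$, $\Delta\le V$ and $b=\phi=\rho_i^t=0$. For such instances, $\kappa=M/s$ and $\Psi=U^2+\eta\beta Qs^2$. In (a)–(c), Assumption 5 also holds.*

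*(a) $\liminf_{t\to\infty}\mathbb E\|\nabla F(W^t)\|^2\ge\frac14\min\{M^2,\eta\beta Qs^2\}$.*

*(b) Given $s\ge M$ and $\sqrt S\ge\max\{4V/(\eta sM),\,13s/U\}$,*

$$\mathcal G_S\ge\frac{VU}{65\,\eta s\sqrt S}-\frac\Psi5.$$

*(c) Given $\frac{17V}{\eta MU}\le S\le\frac1{16}\exp\big(\frac{\eta\beta U^2}{2048s^2}\big)$,*

$$\mathcal G_S\ge\frac{MU}{85}-\frac\Psi5.$$

*(d) Given $\frac{17V}{\eta MU}\le S\le\frac1{16}\exp\big(\frac{U^2}{8\eta\beta s^2}\big)$, the conclusion of (c) holds with a deterministic allocation that changes once.*

*Proof:* The proof is given in Appendix C. ∎

These instances use no pruning, so $D$ plays no role in them. The tightness claims below refer to (7) as stated, in terms of $V$.

Part (b) has the same form as the vanishing term of (7) when $\mathcal E_S=O(U^2)$. For (c) and (d), take $M=1000U$. Whenever $\Psi\le2U^2$, their lower bound exceeds $5\Psi$.

- In (c), let $\eta=1/\beta$ and $s\to0$. The excess then occurs at rounds as late as $e^{\Omega(\kappa^2)}$. Thus $e^{2\kappa^2}$ cannot be replaced throughout case (i) by $e^{o(\kappa^2)}$, and case (ii) needs a restriction on $\eta$.
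- In (d), let $s=M$ and $\eta\to0$. The excess occurs at rounds as late as $e^{\Omega(1/\eta)}$, where the second term of (7) tends to zero. Thus Theorem 1 is false without time invariance.

Parts (a) and (b) settle problem (8).

**Theorem 3.** *For all sufficiently small $\varepsilon$, with the threshold depending on $\beta,M,Q,V,s$,*

$$4\cdot10^{-8}\,\frac{(V\beta Qs)^2}{\varepsilon^3}\le S^*(\varepsilon)\le\Big\lceil3200\,\frac{(V\beta Qs)^2}{\varepsilon^3}\Big\rceil. \tag{9}$$

*The learning rate $\eta=\varepsilon/(\beta Qs^2)$ achieves the upper bound.*

*Proof:* The proof is given in Appendix D. ∎

With the same learning rate, (6) shows that the time average is at most $3\varepsilon$ after $2V\beta Qs^2/\varepsilon^2$ rounds. A guarantee at a prescribed round therefore takes a factor of order $V\beta Q/\varepsilon$ more rounds than this. A system that can store and return a randomly selected earlier model avoids that factor.

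## V. Conclusions and Future Work

We showed that receiver noise extends the SemiFL guarantee to every late iterate, with no increase in the floor. We also found the optimal order of the number of rounds at low SNR, and proved that time invariance and an exponential SNR dependence are necessary in general.

Our lower bounds concern update (2) with a constant learning rate, and do not cover other algorithms or schedules. Two further questions remain open. One is the best constant in the exponent of case (i). The other is whether the sampling variance must enter $\mathcal E_S$ without the factor $\eta\beta$ that it carries in $\Psi$.

## Appendix A: Proof of Lemma 1

We omit the index $t$. For a random vector $e$, let $\bar e$ be its conditional mean given $W$, the allocation and the pruned models. For $0\le\theta\le1$, define the seminorm

$$|e|_\theta^2=\mathbb E\big[\|\bar e\|^2+\theta\|e-\bar e\|^2\mid\mathcal A\big]\le|e|_1^2=\mathbb E\big[\|e\|^2\mid\mathcal A\big].$$

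Split $G-\nabla F(W)=e_1+e_2$, where

$$e_1=\sum_i(\alpha_i-w_i)G_i,\qquad e_2=\sum_iw_iG_i-\nabla F(W).$$

By (1), $|e_1|_\theta\le M\sum_i|\alpha_i-w_i|\le\sqrt{bI}M$. Assumptions 1 and 4 give

$$\|\bar e_2\|\le U+\beta\sum_iw_i\|W-\tilde W_i\|.$$

By Assumption 3, the conditional variance of $e_2$ is at most $\sum_iw_i^2\phi^2/K_i=\phi^2/K$. Minkowski's inequality and (3) now yield

$$\mathbb E\,|G-\nabla F(W)|_\theta^2\le\Phi_t(\theta). \tag{A-1}$$

Taking $\theta=1$ proves the first claim. By smoothness,

$$\mathbb EF(W^{t+1})\le\mathbb EF(W)-\eta\,\mathbb E\langle\nabla F(W),\bar G\rangle+\frac{\beta\eta^2}2\big(\mathbb E\|\bar G\|^2+\mathbb E\|G-\bar G\|^2+Q\bar s^2\big).$$

Use $\eta\beta\le1$ on the term $\|\bar G\|^2$, together with the identity

$$\|\bar G\|^2-2\langle\nabla F,\bar G\rangle=\|\bar G-\nabla F\|^2-\|\nabla F\|^2.$$

Then (A-1) with $\theta=\eta\beta$ gives (5). Summing over $t$ gives (6). ∎

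## Appendix B: Proof of Theorem 1

By (5), it suffices to bound

$$\delta=\mathbb EF(W^{S+1})-\mathbb EF(W^S).$$

We compare the laws at consecutive times directly, as in the zero–two law for Markov chains [16], and never compare them with an equilibrium.

### 1) A Gaussian step is partly reversible

For probability laws $p,q$, identified with their densities under a common dominating measure, let

$$\iota(p,q)=\frac12\int\frac{(p-q)^2}{p+q}=1-\int\frac{2pq}{p+q}\in[0,1].$$

The Cauchy–Schwarz inequality gives

$$\Big(\int g\,(p-q)\Big)^2\le2\iota(p,q)\int g^2\,(p+q). \tag{B-1}$$

For any probability law $\Pi$, Cauchy–Schwarz followed by Jensen's inequality under $\Pi$ gives

$$1-\iota(p,q)\ge\Big(\int\sqrt{pq}\Big)^2\ge\exp\big(-\mathrm{KL}(\Pi\|p)-\mathrm{KL}(\Pi\|q)\big). \tag{B-2}$$

Write $\iota[X,Y]$ for the value of $\iota$ between the laws of $(X,Y)$ and $(Y,X)$. Applying (B-1) to $g(x,y)=f(y)-f(x)$ gives

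$$\big(\mathbb E[f(Y)-f(X)]\big)^2\le\iota[X,Y]\ \mathbb E\big[(f(Y)-f(X))^2\big]. \tag{B-3}$$

This use of antisymmetry is familiar from uncertainty relations [17]. Let $h$ denote differential entropy.

**Lemma 2.** *Let $Y=X+\xi+Z$, where $Z$ is standard Gaussian in $\mathbb R^Q$ and independent of $(X,\xi)$. Suppose that $X$ and $\xi$ have finite second moments and that $h(X)$ is finite. Then*

$$1-\iota[X,Y]\ge\exp\Big(-2\big[\mathbb E\|\xi\|^2+h(Y)-h(X)\big]\Big).$$

*Proof:* Write $Z=Z'+Z''$ with independent $\mathcal N(0,\frac12\mathbf I)$ summands, and let $R=X+\xi+Z'$. Given $R$, draw an independent copy $X'$ from the conditional law of $X$. This resampling is analogous to the backward step of the proximal sampler [18]. The law $\Pi$ of $(X,X')$ is symmetric under exchange of its coordinates.

Let $p$ be the law of $(X,Y)$. Given $(X,R)$, the variable $X'$ has law $\mathcal L(X\mid R)$ and $Y$ has law $\mathcal N(R,\frac12\mathbf I)$. The chain rule and data processing give

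$$\mathrm{KL}(\Pi\|p)\le\mathbb E\,\mathrm{KL}\big(\mathcal L(X\mid R)\,\|\,\mathcal N(R,\tfrac12\mathbf I)\big)=-h(X\mid R)+\frac Q2\ln\pi+\mathbb E\|X-R\|^2.$$

Here $\mathbb E\|X-R\|^2=\mathbb E\|\xi\|^2+Q/2$. Also,

$$h(X\mid R)=h(X)+h(R\mid X)-h(R)\ge h(X)+\frac Q2\ln(\pi e)-h(Y),$$

because $h(R\mid X)\ge h(R\mid X,\xi)=h(Z')$ and $h(R)\le h(Y)$. Hence

$$\mathrm{KL}(\Pi\|p)\le\mathbb E\|\xi\|^2+h(Y)-h(X).$$

By the symmetry of $\Pi$, the same bound holds with $p$ replaced by the law of $(Y,X)$. Now apply (B-2). ∎

### 2) Rescaling

Set $X_t=W^t/(\eta s)$ and $f(x)=F(\eta sx)$. Without changing the law of the chain, split the noise into two conditionally independent Gaussian parts with variances $s^2$ and $s_t^2-s^2$. Absorb the second part into the increment. Then

$$X_{t+1}=X_t+\xi_t+Z_t,$$

where $Z_t$ is standard Gaussian and independent of $\xi_t$ and the past. Moreover,

$$\mathbb E[\|\xi_t\|^2\mid X_t]\le\kappa^2,\qquad s^2\,\mathbb E\|\xi_t\|^2\le\mathbb E\|G^t\|^2+Q(\bar s^2-s^2). \tag{B-4}$$

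Let $P$ be the transition kernel, and let a subscript $x$ indicate that $X_0=x$. Since $f$ is Lipschitz, all second moments below are finite.

For $l\ge1$, we have $h_x(X_l)\ge\frac Q2\ln(2\pi e)$ and $\mathbb E_x\|X_l-x\|^2\le l^2(1+\kappa)^2Q$. The Gaussian law maximizes entropy for a given second moment, so

$$h_x(X_{m+1})-h_x(X_1)\le Q\ln\big((m+1)(1+\kappa)\big).$$

Define $J_m(x)=\frac1m\sum_{l=1}^m\iota_x[X_l,X_{l+1}]$. Apply Lemma 2 to each step and use Jensen's inequality. The entropies telescope, leaving

$$1-J_m(x)\ge\exp\Big(-\frac2m\sum_{l=1}^m\mathbb E_x\|\xi_l\|^2-\frac{2Q}m\ln\big((m+1)(1+\kappa)\big)\Big). \tag{B-5}$$

### 3) Reduction to a sum of squares

For $0\le k\le S$, define

$$f_k=P^kf,\qquad d_k=f_{k+1}-f_k,\qquad q_k(x)=\mathbb E_x\big[(f_k(X_1)-f_k(x))^2\big],$$

$$u_k=\mathbb E\big[d_k(X_{S-k})^2\big],\qquad v_k=\mathbb E\operatorname{Var}\big(f_k(X_{S-k+1})\mid X_{S-k}\big).$$

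Then $\mathbb Eq_k(X_{S-k})=u_k+v_k$ and $\delta=\mathbb Ed_S(X_0)$.

The $v_k$ are the mean square increments of the martingale $f_{S+1-t}(X_t)$, which ends at $f(X_{S+1})$. Also, $d_k=P^kd_0$. Thus (3) and Jensen's inequality give

$$\sum_{k=0}^Sv_k\le V^2,\qquad u_k\le u_0\le\mathbb E\big[(f(X_{S+1})-f(X_S))^2\big]\le\delta^2+4V^2. \tag{B-6}$$

For $1\le l\le n\le S$, time homogeneity gives

$$d_n(x)=\mathbb E_x\big[f_{n-l}(X_{l+1})-f_{n-l}(X_l)\big].$$

By (B-3), $d_n(x)^2\le\iota_x[X_l,X_{l+1}]\,P^lq_{n-l}(x)$. Take square roots, average over $l\le m$ and apply Cauchy–Schwarz. For $m\le n\le S$, this gives

$$d_n(x)^2\le J_m(x)\cdot\frac1m\sum_{l=1}^mP^lq_{n-l}(x). \tag{B-7}$$

Let

$$N=\lceil S/2\rceil,\qquad J=\mathbb EJ_N(X_0)\le1,\qquad T=\sum_{k=\lfloor S/2\rfloor}^Su_k.$$

Use (B-7) with $(n,m)=(S,N)$ and apply Cauchy–Schwarz over $X_0$. We obtain

$$\delta^2\le\frac{2J}S\,(V^2+T). \tag{B-8}$$

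We next show that, in both cases,

$$\delta^2\le\frac{4\Lambda JV^2}{S}. \tag{B-9}$$

### 4) Proof of (B-9) in case (i)

The conditions on $S$ force $S>e^7$. Take $m=\lceil4Q\ln S\rceil$. Then $m\le4.2\,Q\ln S$. Since $1+\kappa\le2e^{2\kappa^2}$, we also have $(m+1)(1+\kappa)\le S$. By (B-4) and (B-5),

$$J_m(x)\le1-\gamma\quad\text{for every }x,\qquad\gamma=e^{-2\kappa^2-1/2}.$$

Evaluate (B-7) at $X_{S-n}$ and take expectations:

$$u_n\le\frac{1-\gamma}m\sum_{l=1}^m(u_{n-l}+v_{n-l}),\qquad m\le n\le S.$$

Let $T_j=\sum_{k=jm}^Su_k$. For $j\ge1$, summing over $jm\le n\le S$ gives $T_j\le(1-\gamma)(V^2+T_{j-1})$. Iterating and using (B-6),

$$V^2+T_j\le\frac{V^2}\gamma+e^{-\gamma j}(S+1)(\delta^2+4V^2).$$

Choose $j=\lfloor S/(2m)\rfloor$, so that $T\le T_j$. Then

$$\gamma j\ge\frac{32e^{-1/2}}{8.4}\ln S-1\ge2.3\ln S-1,$$

and hence $e^{-\gamma j}(S+1)\le1/S$. It follows that $V^2+T\le1.66\,\Lambda V^2+\delta^2/S$. Substituting in (B-8) gives

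$$(1-2S^{-2})\,\delta^2\le3.32\,\Lambda JV^2/S,$$

which implies (B-9).

### 5) Proof of (B-9) in case (ii)

Here $\xi_t=g(X_t,\omega_t)$, where the $\omega_t$ are i.i.d. and collect the allocation, masks and samples. Each $g(\cdot,\omega)$ is $\lambda$-Lipschitz with $\lambda=\eta\beta A\le1$. Let $m=\lceil1/\lambda\rceil$, so that $1\le m\lambda\le2$ and $m\le\lfloor S/2\rfloor$.

We use a shifted process, following the method of [19]. Let $Y_k$ be the chain started at $y$, and set

$$Y_k'=Y_k+(1-k/m)(x-y),\qquad 0\le k\le m.$$

Then $Y_0'=x$ and $Y_m'=Y_m$. Given the $\omega_k$, the process $Y'$ has the Gaussian transitions of the chain, with means displaced by at most $(\lambda+1/m)\|x-y\|$. The chain rule and data processing give

$$\mathrm{KL}(P_y^m\|P_x^m)\le\frac m2\Big(\lambda+\frac1m\Big)^2\|x-y\|^2\le\frac94\lambda\|x-y\|^2.$$

Average over $y\sim P_x$. By convexity,

$$\mathrm{KL}(P_x^{m+1}\|P_x^m)\le\tfrac94z,\qquad z=\lambda(\kappa^2+Q)\le1.$$

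Let $\iota=\iota(P_x^{m+1},P_x^m)$. Inequality (B-2) with $\Pi=P_x^{m+1}$ gives

$$\frac{\iota}{1-\iota}\le e^{9z/4}-1\le8.5z.$$

For $k\ge m$, $d_k(x)$ is the difference between the means of $f_{k-m}$ under these two laws. Apply (B-1) to $f_{k-m}$ minus the midpoint of the two means, and rearrange:

$$d_k(x)^2\le\frac{2\iota}{1-\iota}\Big(\operatorname{Var}_xf_{k-m}(X_m)+\operatorname{Var}_xf_{k-m}(X_{m+1})\Big).$$

Bound the prefactor by $17z$, evaluate at $X_{S-k}$, take expectations and sum over $m\le k\le S$. The first variance becomes the mean square of an $m$-step increment of the martingale $f_{S-t}(X_t)$. The second becomes that of an $(m+1)$-step increment of $f_{S+1-t}(X_t)$. Each one-step increment is counted at most $m$ and $m+1$ times, respectively. Therefore

$$T\le17z(2m+1)V^2\le85(\kappa^2+Q)V^2.$$

Thus $V^2+T\le2\Lambda V^2$, and (B-8) gives (B-9).

### 6) Conclusion

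In both cases, $N\ge500$ and $(N+1)(1+\kappa)\le S^2$. By (B-5) and the inequality $1-e^{-z}\le z$,

$$J\le\frac2N\sum_{l=1}^N\mathbb E\|\xi_l\|^2+\frac{8Q\ln S}S.$$

Lemma 1 gives $\mathbb E\|G^l\|^2\le2\mathbb E\|\nabla F(W^l)\|^2+2\Phi(1)$. Together with (6), this yields

$$\frac1N\sum_{l=1}^N\mathbb E\|G^l\|^2\le\frac{8\Delta}{\eta S}+2.004\,\Psi+2\Phi(1).$$

Using (B-4) and $\Psi\le\Phi(1)+\eta\beta Q\bar s^2$, we obtain $s^2J\le8.02\,\mathcal E_S$. Then (B-9) gives

$$|\delta|\le\frac{6V}s\sqrt{\frac{\Lambda\mathcal E_S}S}.$$

Inserting this in (5) at $t=S$ proves (7). ∎

## Appendix C: Proof of Theorem 2

All instances start at $W^0=0$ and use exact local gradients, no pruning and $\alpha_i^t=w_i^t$.

### 1) Part (a)

Let $r=M/(\beta\sqrt Q)$, and give every SBS the loss

$$F(W)=\frac{M^2}{\beta Q}\sum_{j=1}^Q\big(1-\cos(W_j/r)\big).$$

This loss is $\beta$-smooth and $M$-Lipschitz, and $\Delta=0$. Its values lie in $[0,2V]$, so (3) holds. Each coordinate $\vartheta_t=W_j^t/r$ satisfies

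$$\vartheta_{t+1}=\vartheta_t-\eta\beta\sin\vartheta_t-\nu Z_j^t,\qquad\nu=\eta s/r.$$

Let $y_t=\mathbb E\sin^2\vartheta_t$ and $q=e^{-2\nu^2}$. For scalar standard Gaussian $Z$, we have $\mathbb E\sin^2(x+\nu Z)=\frac{1-q}2+q\sin^2x$. Also, $|\sin(x-\eta\beta\sin x)|\ge(1-\eta\beta)|\sin x|$. Hence

$$y_{t+1}\ge\frac{1-q}2+q(1-\eta\beta)^2y_t,$$

and so

$$\liminf_ty_t\ge\frac12\cdot\frac{q^{-1}-1}{q^{-1}-1+2\eta\beta}\ge\frac12\cdot\frac{\nu^2}{\nu^2+\eta\beta}.$$

Since $\mathbb E\|\nabla F(W^t)\|^2=M^2y_t$ and $\nu^2/(\eta\beta)=\eta\beta Qs^2/M^2$, part (a) follows.

### 2) A common construction for (b)–(d)

We use a loss with two plateaus and a steep drop between them, as in [12]. Data heterogeneity carries the iterate to the drop near round $S$. All functions depend only on the first coordinate, so we use scalar notation.

Let $\ell=4V/M$, and let $c>0$ be chosen below. Set $F=V$ on $(-\infty,c]$ and $F=0$ on $[c+\ell,\infty)$. Between these, let $-F'$ be the symmetric triangle of height $M/2$. Then $F'$ is $\beta/4$-Lipschitz, $\Delta\le V$, and (3) holds.

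Take four SBSs with losses $F\pm H_1$ and $F\pm H_2$, where $|H_j'|\le U$ and $H_j'$ is $\beta/2$-Lipschitz. Assumptions 1–4 hold. We say that a round *uses* $H_j$ if the SBS with loss $F+H_j$ has five samples and each other SBS has one. In such a round, $G^t=F'(W^t)+\frac12H_j'(W^t)$.

Let $Y^t$ follow the same update, with the same noise but with $F'$ removed. The map $x\mapsto x-\frac\eta2H_j'(x)$ is nondecreasing, and $F'\le0$. Hence $W^t\ge Y^t$ for all $t$, with equality until $Y^t$ first exceeds $c$.

Suppose that, for some $1\le n\le S$,

$$\Pr\Big(\max_{t\le S}Y^t\le c\Big)\ge\frac34,\qquad\Pr\big(Y^{S+n}\ge c+\ell\big)\ge\frac34. \tag{C-1}$$

Then $\mathbb EF(W^S)-\mathbb EF(W^{S+n})\ge V/2$. On the other hand, smoothness and $|G^t-F'(W^t)|\le U/2$ give

$$\begin{aligned}\mathbb EF(W^t)-\mathbb EF(W^{t+1})&\le\eta\,\mathbb E[F'(W^t)G^t]+\frac{\beta\eta^2}2\big(\mathbb E|G^t|^2+s^2\big)\\&\le\eta\Big(\frac52\,\mathbb E|F'(W^t)|^2+\frac\Psi2\Big).\end{aligned}$$

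Summing over $S\le t<S+n$ yields

$$\mathcal G_S\ge\frac V{5\eta n}-\frac\Psi5. \tag{C-2}$$

It remains to verify (C-1) in each part.

### 3) Part (b)

Let $H_1(x)=-Ux$ and $H_2=0$, and use $H_1$ in every round. Then $Y^t=\eta Ut/2+\eta sB_t$, where $B_t$ is a standard Gaussian random walk. Choose

$$c=\eta US/2+2\eta s\sqrt S,\qquad n=\lceil12s\sqrt S/U\rceil\le13s\sqrt S/U\le S.$$

Kolmogorov's inequality gives $\Pr(\max_{t\le S}B_t>2\sqrt S)\le1/4$. Chebyshev's inequality gives $\Pr(B_{S+n}<-3\sqrt S)\le2/9$. Outside the latter event,

$$Y^{S+n}\ge c+\eta s\sqrt S\ge c+\ell.$$

Thus (C-1) holds, and (C-2) proves (b).

### 4) Parts (c) and (d)

Let $n=\lfloor17V/(\eta MU)\rfloor\le S$ and $\tau=\eta U/4$. Since $V/(\eta MU)\ge2$, we have $n\ge\ell/\tau+1$. With this $n$, (C-2) implies the claimed bound.

Define $R_0=0$ and $R_{t+1}=(1-\eta\beta/4)R_t-\eta sZ^t$. Each $R_t$ is centered Gaussian with variance at most $4\eta s^2/\beta$. Hence

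$$\Pr(|R_t|>x)\le2\exp\Big(-\frac{\beta x^2}{8\eta s^2}\Big). \tag{C-3}$$

*Part (c).* Let $\psi$ be the $\tau$-periodic triangular wave with slopes $\pm1$ and $\psi(x)=x$ for $|x|\le\tau/4$. Set $H_1'=-\frac U2+\frac\beta2\psi$ and $H_2=0$, and use $H_1$ in every round. Note that $|H_1'|\le U/2+\beta\tau/8\le U$.

By (C-3), the event $\max_{t\le2S}|R_t|\le\tau/4$ fails with probability at most

$$4S\exp\Big(-\frac{\eta\beta U^2}{2048s^2}\Big)\le\frac14.$$

On this event, induction gives $Y^t=t\tau+R_t$ for $t\le2S$. So (C-1) holds with $c=S\tau+\tau/4$.

*Part (d).* Let $H_1'(x)$ be $\beta x/2$ clipped to $[-U,U]$, and let $H_2(x)=-Ux$. Use $H_1$ in rounds $t<S$ and $H_2$ afterwards. Take $c=2U/\beta$, which is at most $\ell/4$.

By (C-3), the event $\max_{t\le S}|R_t|\le c$ fails with probability at most $2S\exp(-U^2/(2\eta\beta s^2))\le1/8$. On this event, $Y^t=R_t$ for $t\le S$.

In the next $n$ rounds, the drift adds $\eta Un/2\ge2\ell$. The condition on $S$ implies $U^2/(\eta\beta s^2)\ge8\ln16>17$. By Chebyshev's inequality, the accumulated noise of those rounds exceeds $\ell/2$ in magnitude with probability at most

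$$\frac{4\eta^2s^2n}{\ell^2}\le\frac{17\eta s^2}{U\ell}\le\frac{17\eta\beta s^2}{8U^2}\le\frac18.$$

Outside the two exceptional events, $Y^{S+n}\ge-\ell/4+2\ell-\ell/2\ge c+\ell$. This proves (C-1). ∎

## Appendix D: Proof of Theorem 3

*Upper bound.* Take $\eta=\varepsilon/(\beta Qs^2)$, so that $\Psi\le2\varepsilon$ on $\mathcal C_\varepsilon$. Let $S\ge3200(V\beta Qs)^2/\varepsilon^3$. For sufficiently small $\varepsilon$, we have $\eta\le1/\beta$, and every such $S$ satisfies both the conditions of Theorem 1(i) and $\mathcal E_S\le3\varepsilon$. Since $\Lambda\le e^2$, the square of the second term in (7) is at most

$$\frac{432e^2(V\beta Qs)^2}{\varepsilon S}\le\varepsilon^2.$$

Hence $\mathbb E\|\nabla F(W^S)\|^2\le3\varepsilon$.

*Lower bound.* Set $U=\sqrt\varepsilon$, with $\varepsilon<M^2/12$. The instances of Theorem 2(a) and (b) then belong to $\mathcal C_\varepsilon$.

If $\eta\beta Qs^2>12\varepsilon$, part (a) shows that no $S$ is feasible in (8). Otherwise $\Psi\le13\varepsilon$, and we set

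$$S_1=\Big\lceil\frac{V^2}{400^2\,\eta^2s^2\varepsilon}\Big\rceil\ge\frac{(V\beta Qs)^2}{4800^2\,\varepsilon^3}.$$

For sufficiently small $\varepsilon$, uniformly over these $\eta$,

$$\frac{4V}M\le\frac V{400\sqrt\varepsilon}\le\eta s\sqrt{S_1}\le\frac V{390\sqrt\varepsilon},\qquad\sqrt{S_1}\ge\frac{13s}{\sqrt\varepsilon}.$$

Part (b) therefore provides an instance with

$$\mathcal G_{S_1}\ge6\varepsilon-\frac{13}5\varepsilon>3\varepsilon.$$

Every feasible $S$ thus exceeds $S_1$. Since $4800^{-2}>4\cdot10^{-8}$, (9) follows. ∎
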